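# Higher-Order Clustering Forces Near-Clique Communities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph whose clustering coefficient is 1 is a disjoint union of cliques. Yin, Benson, Leskovec, and Gleich proved a robust version of this fact: if the $\ell$th-order clustering coefficient $C_\ell$ is close to 1, then some node neighborhood has small clique conductance. However, measured coefficients are far from 1, and in that range good disjoint clusters of nodes need not exist. Here we show that nearly perfect communities are still forced, once they may overlap and the order is large. If $C_\ell\ge\exp(-\ell^{2/3-\eta})$ for a fixed $\eta>0$, then the $\ell$-cliques can be partitioned into communities that have average edge density $1-o(1)$ and cut only an $o(1)$ fraction of the $(\ell+1)$-cliques. The exponent $2/3$ is optimal: there are graphs with $C_\ell\ge\exp(-O(\ell^{2/3}))$ in which every partition that cuts few cliques has density close to 0. If communities need only be concentrated in node neighborhoods, the optimal exponent is 1. Both partitions are given by local rules that never enumerate cliques.

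## 1 INTRODUCTION

Clustering and community structure are two basic features of real-world networks. The first is a local statistic, and the second is a statement about how the whole network is organized. A natural question is whether the first forces the second.

Gleich and Seshadhri [10] showed that a large clustering coefficient forces a node neighborhood of small conductance. Yin et al. [20] extended this to clique motifs, finding a neighborhood with $\ell$-clique conductance at most $2(1-C_\ell)$ under a mild volume condition. They also observed that their bounds are at least 0.9 on all of their datasets, where the coefficients lie between 0.05 and 0.30.

No better analysis can make such a bound tend to 0 at these values. When every node belongs to several large cliques, the graph has obvious communities, but every small set of nodes can have a large boundary. The question is therefore whether a small clustering coefficient forces *overlapping* communities.

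**Present work: Communities from weak clustering.** We answer this question and find how much clustering is needed. As in clique percolation [17], a community is a set of $\ell$-cliques, so one node can take part in many communities. An $(\ell+1)$-clique is *cut* unless all of its $\ell$-cliques lie in one community. We ask for partitions that cut a vanishing fraction of the $(\ell+1)$-cliques as $\ell$ grows.

| Shape of the communities | Always achievable if | Can be impossible with |
|---|---|---|
| concentrated in a neighborhood | $\log(1/C_\ell)=o(\ell)$ (Theorem 4.1) | $\log(1/C_\ell)=O(\ell)$ (Theorem 5.4) |
| edge density $1-o(1)$ | $\log(1/C_\ell)=o(\ell^{2/3}/\log^{1/3}\ell)$ (Theorem 4.4) | $\log(1/C_\ell)=O(\ell^{2/3})$ (Theorem 5.1) |

The second row is our main result. It makes no assumption on the size of the graph or on its degrees. The proof also gives a statement with no clustering hypothesis. In *every* graph $G=(V,E)$, such a partition exists at all orders $\ell\ge(\log|V|)^{3/2+\eta}$, and the exponent $3/2$ is optimal.

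Our approach treats a clique as a small dataset whose records are its nodes. A community label should rarely change when one record is replaced, yet it should describe the adjacencies of the clique accurately. Differential privacy studies the same tension, and we adapt its tools for both the upper and the lower bounds.

In summary, clustering coefficients need not be close to 1 to force communities. At high order they may even tend to 0 at a stretched exponential rate, and we determine the exponent.

## 2 PRELIMINARIES

Graphs $G=(V,E)$ are finite, simple, and undirected. We write $\Delta$ for the maximum degree, $N(u)$ for the neighborhood of $u$ including $u$ itself, and $K_\ell$ for the set of $\ell$-cliques. Throughout, $\ell\ge2$, $s=\ell+1$, and $K_s\neq\emptyset$. The *facets* of an $s$-clique are its $s$ subsets of size $\ell$. Logarithms are natural, and implied constants are absolute unless marked with a subscript.

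We use one random experiment repeatedly. Choose $F\in K_s$ uniformly, choose $x\in F$ uniformly, put $A=F-x$, and choose $y\in A$ uniformly. Given $A$, the node $x$ is uniform in the set of *extensions*
$$X(A)=\{v\notin A: A+v\in K_s\}.$$
We also write $D(A)=\frac1\ell\sum_{u\in A}|N(u)|$.

**Higher-order clustering coefficients.** An $\ell$-wedge is an $\ell$-clique together with an edge meeting it in exactly one node. If $W_\ell$ is the set of $\ell$-wedges, then $C_\ell=s\ell|K_s|/|W_\ell|$ is the fraction of them that induce a clique [19]. We use this coefficient through the following lemma.

**Lemma 2.1.** *We have*
$$\mathbb E\,\frac{D(A)}{|X(A)|+\ell}\le\frac1{C_\ell}\qquad\text{and}\qquad \mathbb E\,\frac{D(A)}{|X(A)|}\le\kappa:=\min\Big\{\frac{s}{C_\ell},\,\Delta+1\Big\}.$$

*Proof.* A given $\ell$-clique $A$ has probability $|X(A)|/(s|K_s|)$ and is the clique of $\ell(D(A)-\ell)$ wedges. Hence $\mathbb E[(D(A)-\ell)/|X(A)|]\le1/C_\ell$. The first claim follows because $D(A)\ge|X(A)|+\ell$. The second follows from $1/C_\ell+\ell\le s/C_\ell$ and $D(A)\le\Delta+1$. □

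**Clusterings, cut, and density.** A *clustering* is a function $\lambda$ on $K_\ell$. Its values are *labels*, and the cliques with a given label form a *community*. We define
$$\mathrm{cut}(\lambda)=\mathbb P[\lambda\text{ is not constant on the facets of }F].$$
After the cut cliques are removed, clique percolation never leaves a community.

To measure density, run the experiment a second time, conditioned only on $\lambda(A')=\lambda(A)$, to obtain $(F',x',A',y')$. Then
$$\mathrm{dens}(\lambda)=\mathbb P[y\in N(y')].$$
This is the average edge density of a community, with nodes weighted by their participation in it. The event $y=y'$ contributes at most $1/\ell$. If $\mathrm{cut}(\lambda)$ and $1-\mathrm{dens}(\lambda)$ are small, then by Markov's inequality almost all of the weight is in communities that are individually both well separated and nearly complete.

When few cliques are cut, a label cannot distinguish a member of $A$ from an extension of $A$.

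**Lemma 2.2.** *The total variation distance between $(\lambda(A),x)$ and $(\lambda(A),y)$ is at most $\mathrm{cut}(\lambda)$.*

*Proof.* By symmetry, $(\lambda(F-x),y)$ has the law of $(\lambda(F-y),x)$. The latter equals $(\lambda(F-x),x)$ unless $F$ is cut. □

**Comparing node and clique clusterings.** Consider the rook's graph on a $k\times k$ board, in which every row and every column is a clique. For fixed $\ell$, we have $C_\ell\to1/2$ as $k\to\infty$.

The second eigenvalue of its random walk is below $1/2$. So a partition of the nodes whose largest class has share $p$ cuts at least a $(1-p)/2$ fraction of the edges, and hence of the $s$-cliques. A node partition that cuts few cliques therefore has one giant sparse class. In contrast, labeling each $\ell$-clique by its row or column gives cut 0 and density 1.

Our notion of cut is strict, since one disagreeing facet suffices. For example, labeling each $\ell$-clique by its smallest node cuts every $s$-clique.

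## 3 RELATED WORK

The closest structure theorem for small clustering coefficients is due to Gupta, Roughgarden, and Seshadhri [11]. They find disjoint clusters of density $\Omega(C_2^4)$ that contain an $\Omega(C_2^4)$ fraction of the triangles. Basu and Seshadhri [4] recover overlapping triangle-rich subgraphs using sets of constant density. Alon et al. [2] cover all maximal cliques by overlapping dense sets, in the spirit of the container method [14], and show that disjoint clusters cannot do this. A cover places no limit on how many cliques straddle two of its sets. We require density tending to 1 and boundary tending to 0 at the same time, at the price of working at high order. Communities made of cliques come from clique percolation [17] and nucleus decompositions [18].

Several of our tools are known.

- Shared exponential clocks are used in low-diameter decompositions [16] and in multi-marginal couplings [3]. Bun et al. [5] use correlated sampling to turn private algorithms into replicable ones.
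- Algorithm 1 is an exponential mechanism [15]. Algorithm 2 uses private multiplicative weights [13] in the form of [12], and Lemma 4.7 follows the proof of advanced composition [9]. Lemma 2.2 is an instance of the principle that stability implies generalization [8].
- Lemma 5.3 is a fingerprinting, or score, identity [6, 7]. The exponent $3/2$ has the same origin as the tight bound for private query release in [6]. Spreading quadratically many coordinates over nodes that each see linearly many was suggested by the triangulations in [1].

The new elements are the structure theorems themselves, the use of $1/C_\ell$ in place of the size of a data universe, and the realization of the obstruction by the cliques of an unweighted graph.

## 4 FROM CLUSTERING TO COMMUNITIES

We first assign each clique to the neighborhood of a single node. We then refine these communities until they are nearly complete.

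### 4.1 Communities around single nodes

Our first result replaces a bound of order $1-C_\ell$ by one of the form $1-C_\ell^{O(1/\ell)}$, up to a term $O(1/\ell)$.

**Theorem 4.1.** *For every integer $1\le t\le\ell/2-1$ there is a clustering $c:K_\ell\to V$ such that $|A\setminus N(c(A))|\le t$ for all $A\in K_\ell$, and*
$$\mathrm{cut}(c)\le1-(C_\ell/3)^{2/t}.$$

**Background on exponential clocks.** Give each element $z$ of a finite set an independent rate-one exponential *clock* $\mathcal E_z$. The *winner* for a nonzero weight function $w\ge0$ is the $z$ that minimizes $\mathcal E_z/w(z)$. Its law is proportional to $w$.

**Lemma 4.2** (cf. [3]). *Weight functions $w_1,\dots,w_s$ that use the same clocks have a common winner with probability at least $\sum_z\min_iw_i(z)\big/\sum_z\max_iw_i(z)$.*

*Proof.* Let $w^-=\min_iw_i$ and $w^+=\max_iw_i$. If $\mathcal E_z/w^-(z)<\mathcal E_{z'}/w^+(z')$ for all $z'\ne z$, then $z$ wins for every $i$. This event has probability at least $w^-(z)/\sum_{z'}w^+(z')$, and these events are disjoint. □

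**Choosing a center.** For later use, we let each node $u$ accept only a subset $R(u)\subseteq N(u)$ as centers. For a set of nodes $B$, let $m_v(B)=|\{u\in B:v\notin R(u)\}|$.

> **Algorithm 1: Center**
>
> **Input:** $A\in K_\ell$, sets $R(u)$, parameters $1\le t\le \ell/2-1$ and $J\ge1$, shared clocks on $V$
>
> 1. $q\leftarrow(1+2J)^{1/t}$
> 2. $w_A(v)\leftarrow\max\{q^{\,t+1-m_v(A)}-1,\,0\}$
> 3. **return** the winner $c(A)$ for $w_A$, or the smallest node of $A$ if $w_A\equiv0$

In both cases $|A\setminus N(c(A))|\le t$.

**Lemma 4.3.** *Let $A$ be a facet of $F\in K_s$ with $g:=|\bigcap_{u\in A}R(u)|>0$. All facets of $F$ receive the same center with probability at least*
$$\Big(q+(q-1)\frac{D(A)}{Jg}\Big)^{-1}.$$

*Proof.* Put $f(m)=\max\{q^{t+1-m}-1,0\}$ and $m_v=m_v(F)$. The weight of $v$ for any facet lies between $f(m_v)$ and $f(m_v-1)$. Moreover, $f(m-1)=qf(m)+q-1$ for $m\le t+1$, and $f(m-1)=0$ otherwise.

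A node with $m_v\le t+1$ lies in $N(u)$ for at least $\ell/2$ nodes $u\in A$, so there are at most $2D(A)$ such nodes. At least $g$ nodes have $m_v\le1$, so $S:=\sum_vf(m_v)\ge g(q^t-1)=2Jg$. By Lemma 4.2, the probability is at least $S/(qS+2(q-1)D(A))$. □

*Proof of Theorem 4.1.* Take $R(u)=N(u)$ and $J=1/C_\ell$. Then $g=|X(A)|+\ell$, and Lemma 2.1 gives $\mathbb E[D(A)/(Jg)]\le1$. By Lemma 4.3 and Jensen's inequality, the expected uncut fraction is at least
$$(2q-1)^{-1}\ge q^{-2}\ge(C_\ell/3)^{2/t}.$$
Some choice of clocks attains this value. □

### 4.2 Near-clique communities

A neighborhood can be sparse when $C_\ell$ is small. Our main result finds communities that are nearly complete.

**Theorem 4.4.** *Let $L=\log(s\kappa)$, where $\kappa=\min\{s/C_\ell,\Delta+1\}$. For $0<\delta\le1/4$, put*
$$\varepsilon=\frac{L^{3/2}\sqrt{\log s}}{\delta^2\,\ell}.$$
*There is a clustering $\lambda$ with $\mathrm{cut}(\lambda)=O(\varepsilon)$ and $\mathrm{dens}(\lambda)\ge1-O(\delta+\varepsilon)$.*

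Choosing $\delta$ so that $\delta=\varepsilon$ gives the following consequence.

**Corollary 4.5.** *Consider a sequence of graphs and orders $\ell\to\infty$ with*
$$\min\{\log(1/C_\ell),\ \log\Delta\}=o\big(\ell^{2/3}/\log^{1/3}\ell\big).$$
*Then there are clusterings with $\mathrm{cut}(\lambda)\to0$ and $\mathrm{dens}(\lambda)\to1$.*

We prove the theorem through three lemmas, which control the center, the cut, and the density. We may assume $\varepsilon\le1$. Then $\delta\ell\ge4$, so $t=\lfloor\delta\ell\rfloor$ is admissible in Algorithm 1.

**Avoiding hubs.** A center of huge degree says little about a clique. To exclude such centers, we put $J_0=s^2\kappa$ and run Algorithm 1 with $t=\lfloor\delta\ell\rfloor$, $J=2J_0$, and
$$R(u)=\{v\in N(u):|N(v)|\le\ell J_0|N(u)|\}.$$
Call an $s$-clique *balanced* if each of its facets $B$ has $D(B)\le J_0|X(B)|$. Call $A$ *good* if $X(A)\ne\emptyset$ and $A+v$ is balanced for at least half of the nodes $v\in X(A)$.

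**Lemma 4.6.** *The clique $A$ is good with probability at least $1-2/s$. Every good $A$ satisfies $|N(c(A))|\le e^{6L}|X(A)|$. Moreover, $\mathbb E\,\mathrm{cut}(c)=O(L/(\delta\ell))$.*

*Proof.* By Lemma 2.1 and Markov's inequality, $\mathbb P[D(A)>J_0|X(A)|]\le s^{-2}$. So $F$ is unbalanced with probability at most $1/s$, and $A$ fails to be good with probability at most $2/s$.

Any two nodes $u,v$ of a balanced clique lie in a common facet $B$, and so
$$|N(v)|\le\ell D(B)\le\ell J_0|X(B)|\le\ell J_0|N(u)|.$$
For good $A$, it follows that $|\bigcap_{u\in A}R(u)|\ge|X(A)|/2\ge D(A)/J$. By Lemma 4.3, any $s$-clique containing $A$ is then cut with probability at most $1-q^{-2}\le2\log(1+2J)/t$. This proves the last claim.

Finally, for good $A$ we have $c(A)\in R(u)$ for some $u\in A$. Hence
$$|N(c(A))|\le\ell^2J_0D(A)\le\ell^2J_0^2|X(A)|\le e^{6L}|X(A)|.\qquad\square$$

**Describing a clique by tests.** Let $\Omega=N(c(A))$. The *tests* are the $2|\Omega|$ functions $\pm\mathbf 1_{N(v)}$ for $v\in\Omega$, counted with multiplicity. For a test $\tau$, we write $\tau(A)$ for its average over $A$, and $\tau(\mu)$ for its mean under a distribution $\mu$. Put
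$$\beta=7L/\delta,\qquad T=\lceil4L/\delta^2\rceil.$$

> **Algorithm 2: Community**
>
> **Input:** $A\in K_\ell$, shared clocks
>
> 1. $c\leftarrow\text{Center}(A)$ and $\Omega\leftarrow N(c)$
> 2. Let $P_A$ be the law of the *transcript* $(\tau_1,\dots,\tau_T)$ generated as follows. In round $j$, let $\mu_j$ be the distribution on $\Omega$ with $\mu_j(v)\propto\exp\big(4\delta\sum_{i<j}\tau_i(v)\big)$. Choose $\tau_j=\tau$ with probability proportional to $\exp\big(\beta(\tau(A)-\tau(\mu_j))\big)$.
> 3. Take the winner for $P_A$, using a second, independent family of clocks indexed by pairs (center, transcript).
> 4. **return** $\lambda(A)=(c,\text{winning transcript})$

The label determines $\Omega$, every $\mu_j$, and their average $\bar\mu=\frac1T\sum_j\mu_j$. Choosing the whole transcript in one race makes the cut grow like $\sqrt T$ rather than $T$.

**Lemma 4.7.** *Fix the first family of clocks, and suppose that the facets $A_1,\dots,A_s$ of $F$ have the same center. Then $F$ is cut with probability at most $2\gamma\sqrt{T\log2s}$, where $\gamma=2\beta/\ell$.*

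*Proof.* Draw a transcript from $P_{A_1}$. Let $Z_i=\log(P_{A_i}/P_{A_1})$ and $Z=\max_i|Z_i|$. Summing over transcripts,
$$\sum\max_iP_{A_i}\le\mathbb Ee^Z,\qquad\sum\min_iP_{A_i}\ge\mathbb Ee^{-Z}\ge1/\mathbb Ee^Z.$$
By Lemma 4.2, $F$ is cut with probability at most $2\log\mathbb Ee^Z$.

Each $Z_i$ is a sum of $T$ increments, one for each round. Two facets differ in one node, so $|\tau(A_i)-\tau(A_1)|\le1/\ell$ for every test. Given the earlier rounds, an increment $\zeta$ therefore lies in an interval of length $\gamma$, and it satisfies $\mathbb Ee^\zeta=1$. Hoeffding's lemma and Jensen's inequality give $-\gamma^2/8\le\mathbb E\zeta\le0$. A second use of Hoeffding's lemma gives $\mathbb Ee^{\pm h\zeta}\le e^{h^2\gamma^2/4}$ for $h\ge1$. Thus $\mathbb Ee^{hZ}\le2s\,e^{Th^2\gamma^2/4}$, and
$$\log\mathbb Ee^Z\le\frac{\log2s}{h}+\frac{Th\gamma^2}{4}.$$
Take $h=(2/\gamma)\sqrt{\log(2s)/T}$. If this value is below 1, then the claimed bound exceeds 1 and there is nothing to prove. □

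The next lemma is where clustering produces density. The transcript describes $A$ accurately except on a tiny part of $\Omega$, and extensions are too numerous to fall in that part.

**Lemma 4.8.** *Let $\varepsilon'=\mathbb E\,\mathrm{cut}(\lambda)+1/s$. Then $\mathbb E[1-\mathrm{dens}(\lambda)]=O(\delta+\varepsilon')$.*

*Proof.* Probabilities are over the clocks and the experiment of Section 2. Since $|A\setminus\Omega|\le\delta\ell$, Lemma 2.2 gives
$$\mathbb P[x\notin\Omega]\le\delta+\varepsilon'.\tag{1}$$

*Step 1: the chosen tests have small gaps.* The label determines the function
$$r(v)=\frac1T\sum_{j=1}^T\big(\tau_j(v)-\tau_j(\mu_j)\big)\in[-1,1].$$
Let $\Phi_j=\sum_{v\in\Omega}\exp\big(4\delta\sum_{i<j}(\tau_i(v)-\tau_i(\mu_i))\big)$. By Hoeffding's lemma,
$$\Phi_{j+1}/\Phi_j=\mathbb E_{v\sim\mu_j}e^{4\delta(\tau_j(v)-\tau_j(\mu_j))}\le e^{2\delta^2}.$$
Hence at most $|\Omega|e^{-2\delta^2T}\le|\Omega|e^{-8L}$ nodes of $\Omega$ have $r(v)>\delta$. Given a good $A$ and the clocks, the node $x$ is uniform in $X(A)$. By Lemma 4.6, it is one of these nodes with probability at most $e^{-2L}\le1/s$. Together with (1), this gives $\mathbb E\,r(x)\le O(\delta+\varepsilon')$. By Lemma 2.2 the same bound holds for $\mathbb E\,r(y)$. That is,
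$$\mathbb E\,\frac1T\sum_j\big(\tau_j(A)-\tau_j(\mu_j)\big)\le O(\delta+\varepsilon').\tag{2}$$

*Step 2: almost all tests have small gaps.* Define
$$\mathrm{err}(A,\mu)=\frac1\beta\log\Big(\frac1{2|\Omega|}\sum_\tau e^{\beta(\tau(A)-\tau(\mu))}\Big).$$
This is convex in $\mu$. It is nonnegative because the tests come in opposite pairs.

Given $A$ and the first family of clocks, the transcript has law $P_A$. Given also the earlier rounds, the mean of $\tau_j(A)-\tau_j(\mu_j)$ equals $\mathrm{err}(A,\mu_j)$ plus $1/\beta$ times the relative entropy of $\tau_j$ from a uniform test. It is therefore at least $\mathrm{err}(A,\mu_j)$. Convexity and (2) give
$$\mathbb E\,\mathrm{err}(A,\bar\mu)=O(\delta+\varepsilon').\tag{3}$$
Write $p_v=\mathbf 1_{N(v)}$, and call $v\in\Omega$ *exceptional for $A$* if
$$|p_v(A)-p_v(\bar\mu)|>\mathrm{err}(A,\bar\mu)+\delta.$$
By the definition of err, at most $2|\Omega|e^{-\beta\delta}=2|\Omega|e^{-7L}$ nodes are exceptional for $A$.

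*Step 3: two cliques with one label are almost completely joined.* Draw $(A',x',y')$ as in the definition of density. It has the same law as $(A,x,y)$, and $A'$ shares $\Omega$ and $\bar\mu$ with $A$.

Given $A$, $A'$, and the clocks, the node $x'$ is uniform in $X(A')$. If $A'$ is good, then $x'$ is exceptional for $A$ or $A'$ with probability at most $4e^{-L}\le4/s$. By (1) and Lemma 4.6, with probability $1-O(\delta+\varepsilon')$ the node $x'$ lies in $\Omega$ and is exceptional for neither clique. In that case, since $p_{x'}(A')=1$,
$$1-p_{x'}(A)\le\mathrm{err}(A,\bar\mu)+\mathrm{err}(A',\bar\mu)+2\delta.$$
Now (3) gives $\mathbb P[y\notin N(x')]=O(\delta+\varepsilon')$. For fixed clocks, $y$ is independent of $(x',y')$ given the label. Lemma 2.2 therefore lets us replace $x'$ by $y'$ at a cost of at most $\varepsilon'$. □

*Proof of Theorem 4.4.* Lemmas 4.6 and 4.7 give
$$\mathbb E\,\mathrm{cut}(\lambda)=O\Big(\frac L{\delta\ell}+\frac\beta\ell\sqrt{T\log s}\Big)=O(\varepsilon).$$
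Lemma 4.8 then gives $\mathbb E[1-\mathrm{dens}(\lambda)]=O(\delta+\varepsilon)$. By Markov's inequality, for some choice of clocks both quantities are at most three times their expectations. □

**Locality and running time.** Given shared clocks and a lower bound on $C_\ell$, both algorithms label a seed clique with no preprocessing. The rule of Theorem 4.1 reads only the adjacency lists of the seed's nodes. Algorithm 2 also reads the degrees of their neighbors and the subgraph induced by $A\cup\Omega$. It takes time $\Delta^{O(T)}$, independent of $|V|$.

There is a faster variant that runs a separate race with fresh clocks in each round. It takes time $O(T\Delta^2)$. Given a common history, the weights of two facets differ by a factor of at most $e^{\beta/\ell}$, so Lemma 4.2 bounds the additional cut by $T\beta/\ell$. The transcript still has law $P_A$, so Lemma 4.8 is unchanged. This variant satisfies Theorem 4.4 with $\varepsilon=L^2/(\delta^3\ell)$.

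## 5 SHARPNESS OF THE EXPONENTS

We now construct graphs showing that neither exponent can be improved. The bounds apply to every clustering, however it is computed. Both graphs are $s$-partite, so each $s$-clique $F$ has one node $F_a$ in each part $a$.

### 5.1 The exponent 2/3 for near-cliques

**Theorem 5.1.** *For every $0<\alpha<1$ and all sufficiently large $\ell$, there is a graph with $\log(1/C_\ell)=O_\alpha(\ell^{2/3})$ and $\log|V|=O_\alpha(\ell^{2/3}\log\ell)$ in which every clustering satisfies*
$$\mathrm{dens}(\lambda)\le2\,\mathrm{cut}(\lambda)+\alpha.$$

In our construction, a clique encodes about $m^2$ independent points on a circle, and each node sees noisy copies of about $m$ of them. A dense community must locate most of the points. We show that a label shared by all facets can locate only about $s\sqrt m$ of them.

**The construction.** Fix integers $M\ge2$ and $\sqrt s\le m\le s$. Put $n=\lfloor s/m\rfloor\le m$ and $w=10n$. On $\mathbb Z_{Mw}$, define
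$$\tilde\rho(k)=\binom k2\binom{w-k}2\quad\text{for }0\le k\le w,$$
and $\tilde\rho(k)=0$ otherwise. By Vandermonde's identity, $\rho=\tilde\rho/\binom{w+1}5$ is a probability distribution. Let $Q=\max\tilde\rho$.

Divide the $s$ parts into $m$ groups, each with $n$ or $n+1$ parts. A *coordinate* is a pair of groups $z=\{i,j\}$ with $i<j$. Its *holders* are the parts in these two groups. The part numbered $j\bmod n$ in group $i$ is the *root* of $z$, and the other holders are its *leaves*. A coordinate has at most $4n$ leaves. A part holds fewer than $m$ coordinates and is the root of at most $2m/n$.

A node in part $a$ is any choice of the following data for each coordinate $z$ that $a$ holds:

- a *value* in $\mathbb Z_{Mw}$;
- one *tag* in $\mathbb Z_Q$ if $a$ is a leaf of $z$, or one tag for each leaf if $a$ is the root.

We add unused entries so that every node has exactly $m$ values and $9m$ tags. All parts then have size $(Mw)^mQ^{9m}$.

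Two nodes in different parts are adjacent if the following conditions hold for every coordinate that both parts hold.

1. Their values are at cyclic distance at most $w$.
2. If one is the root, with value $\theta$, and the other is a leaf, with value $v$, then the sum of their corresponding tags, reduced to $\{0,\dots,Q-1\}$, is less than $\tilde\rho(v-\theta)$.

In an $s$-clique, condition 2 implies condition 1. So in a uniform $s$-clique the coordinates are independent. In coordinate $z$, the root value $\theta_z$ is uniform, and the offsets $v_i-\theta_z$ of the leaves are independent with law $\rho$.

Counting tags also gives the law of $F_a$ given $F-F_a$. Its values in different coordinates are independent. A leaf value has an offset with law $\rho$, and a root value has law proportional to $\prod_i\rho(v_i-\theta)$.

**Lemma 5.2.** *This graph has $1/C_\ell\le s(4M)^{9m}$.*

*Proof.* Choose one uniform node from each part. Let $p$ be the probability that they form a clique, and let $p_a$ be the probability that they do so once part $a$ is omitted. Since $|W_\ell|\le\ell|K_\ell||V|$ and the parts have equal size, $1/C_\ell\le\sum_ap_a/p$.

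Given the root, the leaves satisfy condition 2 independently, each with probability $\pi=\binom{w+1}5/(MwQ)$. We have $Q\le w^4/64$ and $\binom{w+1}5\ge w^5/240$, so $\pi\ge1/(4M)$.

The ratio $p_a/p$ factors over coordinates. A coordinate where $a$ is a leaf contributes $\pi^{-1}$, and one where $a$ is the root contributes at most $\pi^{-4n}$. Hence $p_a/p\le\pi^{-9m}$. □

The next lemma splits a function of the root value into small pieces, each of which has mean zero given one facet.

**Lemma 5.3.** *Fix a coordinate with root value $\theta$. For every $\psi:\mathbb Z_{Mw}\to[-1,1]$ with sum zero, there are functions $\xi_a$ of the values in this coordinate, one for each holder $a$, such that*
$$\sum_a\xi_a=\psi(\theta),\qquad\mathbb E[\xi_a\mid F-F_a]=0,\qquad|\xi_a|\le Y_a.$$
*Here $Y_a$ does not depend on $\psi$. It satisfies $\mathbb EY_a^2=O(M^2)$ for a leaf and $\mathbb EY_a^2=O(M^2n)$ for the root.*

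*Proof.* Choose $b$ with $b(\theta)-b(\theta-1)=\psi(\theta)$ and $|b|\le Mw$. Let $\sigma(k)=\binom k2\binom{w-1-k}2/\binom w5$ for $0\le k\le w-1$, and $\sigma(k)=0$ otherwise. This is a probability distribution, and both $\sigma(k)$ and $\sigma(k-1)$ vanish wherever $\rho(k)$ does.

For the leaf offsets $k_i=v_i-\theta$, where $1\le i\le r\le4n$, define
$$U_j=\prod_{i\le j}\frac{\sigma(k_i)}{\rho(k_i)},\qquad V_j=\prod_{i\le j}\frac{\sigma(k_i-1)}{\rho(k_i)},\qquad U_0=V_0=1.$$
Every factor has mean 1. For leaf $i$ and for the root, put
$$\xi_i=b(\theta-1)(U_i-U_{i-1})-b(\theta)(V_i-V_{i-1}),\qquad\xi_{\rm root}=b(\theta)V_r-b(\theta-1)U_r.$$
These sum to $\psi(\theta)$, and $\xi_i$ has mean zero over $k_i$.

For the root, write $\Pi(\theta)=\prod_i\sigma(v_i-\theta)$. The conditional mean of $\xi_{\rm root}$ is proportional to
$$\sum_\theta\big(b(\theta)\Pi(\theta+1)-b(\theta-1)\Pi(\theta)\big)=0.$$

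It remains to bound the sizes. We have
$$\frac{\sigma(k-1)}{\rho(k)}=\frac{w+1}{w-4}\Big(1-\frac2k\Big),\qquad\mathbb E_\rho\,k^{-2}\le\frac{\sum_{k=0}^w\binom{w-k}2}{2\binom{w+1}5}=O(w^{-2}).$$
So this ratio has variance $\chi=O(w^{-2})$. By the symmetry $k\mapsto w-k$, the ratio $\sigma(k)/\rho(k)$ has the same variance. Since $(1+\chi)^r=O(1)$, every increment of the martingales $U$ and $V$ has second moment $O(w^{-2})$. We may therefore take
$$Y_i=Mw\big(|U_i-U_{i-1}|+|V_i-V_{i-1}|\big),\qquad Y_{\rm root}=1+Mw\big(|U_r-1|+|V_r-1|\big).\qquad\square$$

*Proof of Theorem 5.1.* For a label $u$, let $S_u$ be the set of uncut $s$-cliques whose facets have label $u$. Let $d_{u,z}$ be the total variation distance between the law of $\theta_z$ given $F\in S_u$ and the uniform law. There is a function $\psi_{u,z}:\mathbb Z_{Mw}\to[-1,1]$ with sum zero such that
$$\mathbb E[\psi_{u,z}(\theta_z)\mid F\in S_u]=d_{u,z},$$
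namely a centered indicator. If $S_u$ is empty, take $\psi_{u,z}=0$ and $d_{u,z}=0$.

For a part $a$, let $u=\lambda(F-F_a)$. Apply Lemma 5.3 to $\psi_{u,z}$ in each coordinate $z$ that $a$ holds, and let $\Xi_a$ be the sum of the resulting functions $\xi_a$. Given $F-F_a$, the label $u$ is fixed, and the summands are independent with mean zero. Hence
$$\mathbb E\,\Xi_a^2=O\big(M^2m+M^2n\cdot2m/n\big)=O(M^2m).$$
If $F\in S_u$, then every part uses the same label, so $\sum_a\Xi_a=\sum_z\psi_{u,z}(\theta_z)$. Therefore
$$\sum_u\mathbb P[S_u]\sum_zd_{u,z}\le\sum_a\mathbb E|\Xi_a|=O(Ms\sqrt m).\tag{4}$$

We now bound the density. The event that $F$ or $F'$ is cut contributes at most $2\,\mathrm{cut}(\lambda)$. The event that both lie in $S_u$ has probability at most $\mathbb P[S_u]$. Given this event, $F$ and $F'$ are independent and uniform in $S_u$, and $y$ and $y'$ are uniform nodes of them.

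These two nodes lie in the same group with probability at most $2/m$. They lie in the two groups of a given coordinate $z$ with probability at most $8/m^2$. In that case, adjacency forces $\theta_z(F)$ and $\theta_z(F')$ to be at cyclic distance at most $2w$, which has probability at most $5/M+d_{u,z}$. By (4),
$$\mathrm{dens}(\lambda)\le2\,\mathrm{cut}(\lambda)+\frac2m+\frac5M+O\Big(\frac{Ms}{m^{3/2}}\Big).$$
Take $M=\lceil20/\alpha\rceil$, and let $m$ be a sufficiently large constant multiple of $(Ms/\alpha)^{2/3}$. For large $\ell$ we have $\sqrt s\le m\le s$, and the last three terms sum to at most $\alpha$. Lemma 5.2 and the size of the parts give the bounds on $C_\ell$ and $|V|$. □

### 5.2 The exponent 1 for neighborhoods

Theorem 4.1 leaves a fraction $(C_\ell/3)^{O(1/\ell)}$ of the cliques uncut. The next result shows that the $\ell$th root is the right dependence.

**Theorem 5.4.** *For every $\ell\ge8$ and every prime $k$, there is a graph with $C_\ell\ge(2k)^{-\ell}$ and the following property. Every $c:K_\ell\to V$ with $|A\cap N(c(A))|\ge\ell/2$ for all $A$ has $\mathrm{cut}(c)\ge1-265/k$.*

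*Proof.* Call points $p,p'\in\mathbb F_k^2$ *partners* if $p_2+p_2'=p_1p_1'$. Every point has $k$ partners, and two distinct points share at most one. A node in part $a$ is a vector $(v(b))_{b\ne a}$ of points. Nodes $v$ in part $a$ and $v'$ in part $b\neq a$ are adjacent if $v(b)$ and $v'(a)$ are partners.

Every $\ell$-clique has $k^\ell$ extensions, and every degree is $\ell k^{2\ell-1}$. So $C_\ell\ge(2k)^{-\ell}$. Given $F-F_a$, the entries of $F_a$ are independent, and $F_a(b)$ is uniform among the partners of $F_b(a)$.

For each part $a$, let $v=c(F-F_a)$, and let $i$ be the part of $v$. We define two events.

- Part $a$ is *lucky* if $i\ne a$, $v(a)\ne F_i(a)$, and $F_a$ is adjacent to $v$. This has probability at most $1/k$.
- Part $a$ is *predicted* if $i=a$ and $F_a$ agrees with $v$ in at least $\ell/4$ entries. This has probability at most $2^\ell k^{-\ell/4}$.

Suppose that $F$ is uncut, with center $v$ in part $i$. At least $\ell/2-1$ parts $a\ne i$ have $F_a$ adjacent to $v$. Each of them is lucky or has $v(a)=F_i(a)$. So either part $i$ is predicted, or at least $\ell/4-1$ parts are lucky. We may assume $k\ge256$. Markov's inequality and a union bound give
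$$1-\mathrm{cut}(c)\le\frac{s}{k(\ell/4-1)}+s2^\ell k^{-\ell/4}\le\frac9k+\Big(\frac{256}k\Big)^{\ell/4}\le\frac{265}k.\qquad\square$$

## 6 DISCUSSION

A graph with $C_2=1$ is a disjoint union of cliques. We have shown that an overlapping version of this picture survives at high order until $\log(1/C_\ell)$ reaches $\ell^{2/3+o(1)}$. Node neighborhoods, which Yin et al. proposed as seeds, continue to organize the cliques until $\log(1/C_\ell)$ is of order $\ell$.

The results have limits. They are asymptotic in $\ell$ and give no useful bound at the orders $\ell\le4$ measured in [20], although the explicit constants of Theorem 4.1 apply at moderate orders. Our upper and lower thresholds for $\log(1/C_\ell)$ in the near-clique problem differ by a factor of $\log^{1/3}\ell$. Finally, the rule that attains the exponent $2/3$ takes time quasi-polynomial in the degree for fixed $\delta$, while the polynomial-time variant attains $1/2$. We leave open whether a polynomial-time local rule can reach $2/3$.
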